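# Convex Growth and the Limits of Hidden Convexity in Local Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variational sufficiency certifies a local minimum by reducing the problem locally to convex optimization. Whether it holds depends on the formulation, so its failure in one formulation leaves open that another might succeed. Here the minimizers that some formulation can certify are determined exactly, with arbitrary perturbations and auxiliary variables admitted subject to a calmness-type constraint qualification. They are the ones at which a natural gauge of growth is comparable to a convex function. This excludes an isolated minimizer of a quartic in two variables, as well as the unique solution of a nearest-point problem on a parabola. At strict minimizers of analytic nonlinear programs with independent active gradients and strict complementarity, the condition means growth like a sum of powers of orthonormal coordinates. A formulation with $\mathcal C^1$ data and a polyhedral modeling function then always serves. Second derivatives cannot be demanded in this: another quartic has such a formulation with Lipschitz gradients, but none in its original variables with $\mathcal C^2$ data and a polyhedral modeling function.

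**Keywords:** *variational sufficiency, hidden convexity, augmented Lagrangians, problem reformulation, growth conditions, degenerate minimizers, generalized nonlinear programming*

## 1 Introduction

A nonconvex optimization problem can behave like a convex one when it is viewed near a solution and a multiplier together. Rockafellar [10] established this for the minimization of
$$f(x)=f_0(x)+g(F(x)),\quad f_0\text{ and }F\text{ of class }\mathcal C^1,\quad g\text{ closed proper convex}.\tag{1.1}$$
Associated with the *data* $f_0,F$ and the *modeling function* $g$ are a perturbed objective and an augmented Lagrangian,
$$\varphi(x,u)=f_0(x)+g(F(x)+u),\qquad l_r(x,y)=\inf_u\Big\{\varphi(x,u)-y\cdot u+\frac r2|u|^2\Big\}.\tag{1.2}$$
The *variational sufficient condition*, introduced in [9] and recalled below, is characterized through these as follows.

**Lagrangian characterization** [10, Theorems 1 and 2]. *Let $\bar y\in\partial g(F(\bar x))$ and $\nabla f_0(\bar x)+\nabla F(\bar x)^*\bar y=0$. Variational sufficiency holds at $\bar x$ for $\bar y$ if and only if, for large $r$, the functions $l_r(\cdot,y)$ with $y$ near $\bar y$ are convex on a common neighborhood of $\bar x$. Its strong version corresponds to their being strongly convex there with a common modulus.*

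This supports the local convergence theory of multiplier methods [11]. But it concerns a formulation, and the same $f$ has many formulations. One can change $g$, add redundant constraints, bring in auxiliary variables, or perturb in some other way than (1.2). Our aim is to find out which local minimizers have hidden convexity when all that freedom is allowed.

Throughout, $f:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous (lsc) and has a local minimum at $0$, with $f(0)=0$. Everything is local, so objectives and data need only be specified near the origin. We write $h_1\asymp h_2$ for nonnegative functions when $C^{-1}h_1\le h_2\le Ch_1$ near $0$ for some $C$. The class $\mathcal C^{1+}$ consists of the differentiable functions with locally Lipschitz gradients.

**Definition** (models). *A model of $f$ is an lsc function $\varphi(x,z,u)$, with finitely many auxiliary variables $z$ (possibly none) and perturbations $u$, such that $\varphi(0,0,0)=0$ and:*

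(M1) *whenever $(x_k,\alpha_k)\to(0,0)$ in $\operatorname{epi}f$, there exist $z_k\to0$ with $\varphi(x_k,z_k,0)\le\alpha_k$ for large $k$;*

(M2) *for some $\kappa$, one has $\operatorname{dist}((x,\alpha),\operatorname{epi}f)\le\kappa|u|$ whenever $\varphi(x,z,u)\le\alpha$ with $(x,z,u,\alpha)$ near $0$.*

At $u=0$, these conditions say that $f$ is recovered locally by minimizing in $z$. The rest of (M2) is a calmness condition. It follows from the Aubin property of $u\mapsto\operatorname{epi}\varphi(\cdot,\cdot,u)$, which is equivalent to the basic constraint qualification of parametric optimization [12, 10.16]. For (1.2), that qualification is
$$y\in N_{\operatorname{dom}g}(F(0)),\quad \nabla F(0)^*y=0\quad\Longrightarrow\quad y=0,\tag{1.3}$$
which in nonlinear programming is the Mangasarian–Fromovitz condition. A representation (1.1) satisfying (1.3) will be called a *composite model*.

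Let $w=(x,z,u)$ and $\varphi_r(w)=\varphi(w)+\frac r2|u|^2$. As in [3], a model satisfies the *variational sufficient condition* if there are a subgradient $(0,0,\bar y)\in\partial\varphi(0)$, numbers $r\ge0$ and $\varepsilon>0$, open convex neighborhoods $\mathcal W$ of $0$ and $\mathcal Z$ of $(0,0,\bar y)$, and an lsc convex function $\hat\varphi\le\varphi_r$ on $\mathcal W$ such that
$$\begin{gathered}(\mathcal W\times\mathcal Z)\cap\operatorname{gph}\partial\hat\varphi=(\mathcal W_\varepsilon\times\mathcal Z)\cap\operatorname{gph}\partial\varphi_r,\\ \text{with }\hat\varphi(w)=\varphi_r(w)\text{ for the pairs }(w,\zeta)\text{ in this set}.\end{gathered}\tag{1.4}$$
Here $\mathcal W_\varepsilon=\{w\in\mathcal W\mid\varphi_r(w)<\varepsilon\}$, a truncation that is superfluous for (1.2). The strong version has $\hat\varphi$ strongly convex. Both versions persist when $r$ is increased.

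What we find can be seen in a single family of polynomials,
$$\pi_k(x_1,x_2)=(x_1-x_2^2)^2+x_2^{2k},\tag{1.5}$$
each minimized only at the origin.

- For $k=1$ the Hessian there is positive-definite, and the convexity is in plain view.
- For $k=2$ there is a composite model with polyhedral $g$ that satisfies variational sufficiency. Its data can be $\mathcal C^{1+}$ but cannot be $\mathcal C^2$.
- For $k\ge3$, no model satisfies variational sufficiency.

Research since [10] has characterized variational sufficiency for a given formulation, mostly in its strong version [6], [8], [15], and has connected it with solution stability [3], [4]. Negative examples have likewise concerned a given formulation. The closest is Anitescu's [1], in which quadratic growth and the Mangasarian–Fromovitz condition hold without any locally convex augmented Lagrangian. It will be seen that failures of that kind can always be repaired by remodeling, whereas ours cannot. Convexifying a Lagrangian through reformulation is an older idea, pursued by Li and Sun [7] under second-order assumptions. Up to scaling, $\pi_2$ is Coste's example of a strict minimum with nonconvex level curves; see [14].

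Section 2 gives the exact criterion and the examples that violate it. Section 3 makes the criterion explicit for analytic problems and realizes it in the format (1.1). Section 4 shows that the $\mathcal C^1$ generality of [10] is needed for that realization, even for polynomials.

## 2 Convex growth and variational sufficiency

We need a measure of growth that accounts for infeasibility along with cost and makes no reference to a model.

**Definition** (convex growth). *The growth gauge of $f$ is*
$$e(x)=\operatorname{dist}((x,0),\operatorname{epi}f).\tag{2.1}$$
*The minimum at $0$ has convex growth if $e\asymp\Psi$ for some finite convex function $\Psi$.*

Clearly $e(x)\le|x|$, and $e\le f$ near $0$. If $f$ is Lipschitz near $0$ with constant $L$, then $e\asymp f$. Indeed, a nearest point $(x',\alpha)$ in (2.1) gives $f(x)\le\alpha+L|x-x'|\le(1+L)e(x)$.

**Theorem 1** (the reach of variational sufficiency). *There is a model of $f$ satisfying the variational sufficient condition if and only if the minimum at $0$ has convex growth.*

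**Proof.** Suppose a model satisfies (1.4), and let $h(w)=\hat\varphi(w)-\bar y\cdot u$. Then $h(0)=0$ and $0\in\partial h(0)$, so $h\ge0$ on $\mathcal W$. Take a closed ball $B\subset\mathcal W$ around $0$, and $\gamma>0$ such that $\mathcal Z$ includes the closed $\gamma$-ball around $(0,0,\bar y)$. Define
$$H(x,z)=\min_{w'\in B}\{h(w')+\gamma|w'-(x,z,0)|\}.\tag{2.2}$$
This function is convex, and $0\le H(x,z)\le\gamma|(x,z)|$. A point $w'=(x',z',u')$ attaining the minimum has
$$h(w')\le H(x,z),\qquad |w'-(x,z,0)|\le\gamma^{-1}H(x,z).\tag{2.3}$$
In particular $|w'|\le2|(x,z)|$, so $w'$ is interior to $B$ when $(x,z)$ is small. Optimality in (2.2) then puts a vector of norm at most $\gamma$ in $\partial h(w')$. Thus $\partial\hat\varphi(w')$ meets $\mathcal Z$, and (1.4) yields
$$\varphi(w')\le\varphi_r(w')=h(w')+\bar y\cdot u'\le\alpha,\quad\text{where }\alpha=(1+\gamma^{-1}|\bar y|)H(x,z).$$
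From (M2) and (2.3) we get constants $C$ and $\delta>0$ with
$$e(x)\le|x-x'|+\alpha+\kappa|u'|\le CH(x,z)\quad\text{when }|x|\le\delta,\ |z|\le\delta.$$
We may take $\delta$ less than half the radius of $B$. The convex function $\Psi(x)=\min_{|z|\le\delta}H(x,z)$ thus has $e\le C\Psi$ near $0$.

For the opposite estimate, let $(x',\alpha)$ now be a point of $\operatorname{epi}f$ nearest to $(x,0)$. It tends to $(0,0)$ with $x$. By (M1), for all small $x$ there is a $z$ with $|z|\le\delta$ and $\varphi(x',z,0)\le\alpha$. Since $h(x',z,0)\le\varphi(x',z,0)$, we obtain
$$\Psi(x)\le\alpha+\gamma|x-x'|\le(1+\gamma)e(x).$$
This confirms convex growth.

Conversely, suppose $e\asymp\Psi$ with $\Psi$ convex, scaled so that $2\Psi\le e\le f$ near $0$. With a single perturbation variable, let $S=\{(x,u)\mid u\le-\Psi(x)\}$ and
$$\varphi(x,u)=\begin{cases}-u&\text{on }S,\\ f(x)+u&\text{off }S,\end{cases}\qquad \hat\varphi(x,u)=\max\{-u,\ u+2\Psi(x)\}.\tag{2.4}$$
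The continuous convex function $\hat\varphi$ is $\le\varphi$ and agrees with $\varphi$ on the closed set $S$. It follows that $\varphi$ is lsc. Also $\varphi(\cdot,0)=f$, because $\Psi(x)=0$ entails $e(x)=0$ and hence $f(x)=0$. This gives (M1).

For (M2), let $\varphi(x,u)\le\alpha$. Off $S$ we have $(x,\alpha-u)\in\operatorname{epi}f$. On $S$ we have $\alpha\ge|u|\ge\Psi(x)$, so the distance in (M2) is at most $e(x)\le C\Psi(x)\le C|u|$.

It remains to check (1.4). We take $r=0$, $\bar y=0$, $\mathcal Z=\{(v,y)\mid |y|<1\}$, and $\mathcal W$ so small that $\hat\varphi<\varepsilon$ on it. Subgradients of $\hat\varphi$ in $\mathcal Z$ occur only where $u=-\Psi(x)$, and there they are the vectors
$$(\lambda v,\lambda-1)\quad\text{with }v\in\partial\Psi(x),\ 0<\lambda<2.\tag{2.5}$$
They include $(0,0)$ at the origin. Each is a regular subgradient of $\varphi$, since $\hat\varphi$ touches $\varphi$ from below at the point in question.

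On the other hand, a regular subgradient of $\varphi$ in $\mathcal Z$ can only occur where $u=-\Psi(x)$, because elsewhere the slope in $u$ is $\pm1$. There the convex function $-u+\delta_S$ touches $\varphi$ from above. The vector is therefore a subgradient of that function, and so has the form (2.5). General subgradients in $\mathcal Z$ are limits of such regular ones, and $\operatorname{gph}\partial\hat\varphi$ is closed. Hence (1.4) holds. □

The first half of the proof uses nothing about $\varphi_r$ except that $\varphi_r\ge\varphi$ with equality at $u=0$. Replacing $\frac r2|u|^2$ by any other nonnegative augmenting function that vanishes at $0$ would therefore certify no additional minimizers.

Convex growth is easy to refute, since it implies for some $C$ that
$$e\big(\tfrac12(x+x')\big)\le C\max\{e(x),e(x')\}\quad\text{for }x,x'\text{ near }0.\tag{2.6}$$

**Example 1** (minimizers with no hidden convexity). *In each of the following problems the origin is the unique global minimizer, but no model satisfies the variational sufficient condition.*

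(a) *Minimize $\pi_k$ for $k\ge3$, or minimize the quartic $(x_1-x_2^2)^2+x_1^4$.*

(b) *Minimize $(x_1-\frac12)^2+x_2^2-\frac14$ subject to $x_1-x_2^2=0$.*

(c) *Minimize $x_1^2x_2^2+x_1^6+x_2^6$. Here the conclusion survives every local $\mathcal C^1$ change of coordinates.*

**Detail.** In (a) we have $e\asymp f$. The values at $(t^2,\pm t)$ are $t^{2k}$ for $\pi_k$ and $t^8$ for the quartic. At the midpoint $(t^2,0)$ both are at least $t^4$, contrary to (2.6).

In (b) the objective equals $x_2^4$ on the parabola, so $e(t^2,\pm t)\le t^4$. The squared distance from $(t^2,0)$ to a feasible point $(s^2,s)$ is $t^4+s^2(1-2t^2)+s^4$. Thus $e(t^2,0)\ge t^2$ for small $t$, and (2.6) fails again.

In (c), let $\Phi$ be a local $\mathcal C^1$ diffeomorphism fixing $0$. The function $f\circ\Phi$ has the value $t^6$ at both $\Phi^{-1}(t,0)$ and $\Phi^{-1}(0,t)$. Their midpoint is mapped by $\Phi$ to $(t/2,t/2)+o(t)$, where $f$ has the value $t^4/16+o(t^4)$. □

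Problem (b) asks for the point of a parabola nearest to the center of curvature at its vertex. The objective is strongly convex and the constraint gradient never vanishes. At the multiplier $\bar y=1$, the ordinary Lagrangian is even the convex function $x_1^2$. What no model can provide is convexity that persists for neighboring multipliers.

## 3 Composite models for analytic problems

The model (2.4) is generally discontinuous. We now look for conditions under which convex growth can be certified within the format (1.1). The device is to write $f=\max\{\psi,f\}$ for a suitable convex minorant $\psi$, which amounts to one redundant inequality in the description of the epigraph.

**Lemma 1** (elicitation by a redundant piece). *Let $f$ have a representation (1.1). Let $\psi$ be $\mathcal C^1$ with $0\le\psi\le f$ near $0$, and suppose the functions $\psi+\tau f_0+\eta\cdot F$, for all small $(\tau,\eta)$, are convex on a common neighborhood of $0$. Then*
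$$\tilde f_0=\psi,\qquad\tilde F=(f_0-\psi,F),\qquad\tilde g(\beta,u)=\max\{0,\beta+g(u)\}\tag{3.1}$$
*is a representation of $f$ that satisfies the variational sufficient condition for the multiplier $0$. The strong version holds if those functions are strongly convex with a common modulus. Both (1.3) and polyhedrality of the modeling function are inherited by (3.1).*

**Proof.** We have $\tilde f_0+\tilde g\circ\tilde F=\max\{\psi,f\}=f$. The inheritance claims follow from the formula for $\tilde g$, whose domain is $\mathbb R\times\operatorname{dom}g$. The first-order condition holds for the multiplier $0$ because $\nabla\psi(0)=0$ and $\tilde g\ge0=\tilde g(\tilde F(0))$.

By conjugacy, the augmented Lagrangian for any $r>0$ is
$$\tilde l_r(x,y)=\max_{y'}\Big\{\psi(x)+y'\cdot\tilde F(x)-\tilde g^*(y')-\frac1{2r}|y'-y|^2\Big\}.$$
The maximizer is $\operatorname{prox}_{r\tilde g^*}(y+r\tilde F(x))$, which is continuous in $(x,y)$ and vanishes at $(0,0)$. Near $(0,0)$, the maximum can therefore be restricted to $y'=(\tau,\eta)$ in a fixed small ball. For such $y'$, the function
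$$\psi+y'\cdot\tilde F=(1-\tau)\psi+\tau f_0+\eta\cdot F$$
is convex, or uniformly strongly convex, by hypothesis. That property passes to the maximum, and the Lagrangian characterization applies. □

**Example 2** (the reach of the strong condition). *Suppose $f$ has a composite model with $\mathcal C^2$ data. Then some model satisfies the strong variational sufficient condition if and only if $f(x)\ge c|x|^2$ near $0$ for some $c>0$.*

**Detail.** Given quadratic growth, use $\psi(x)=c|x|^2$ in Lemma 1. Conversely, strong convexity of $\hat\varphi$ in (1.4) gives $\varphi(x,z,0)\ge c|x|^2$ near $0$ for some $c>0$. A sequence $x_k\to0$ with $f(x_k)<c|x_k|^2$ would then contradict (M1). □

Thus the difficulty in [1] disappears under remodeling. Without quadratic growth, however, $\psi$ must be flat enough to stay below $f$ and yet curved enough to dominate the data.

For polyhedral $g$ we will use the notation
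$$\bar u=F(0),\qquad D=\partial g(\bar u),\qquad M=\operatorname{span}(D-D),\qquad b(x)=P(F(x)-\bar u),\tag{3.2}$$
where $P$ is the orthogonal projection onto $M$. Polyhedrality gives
$$g(\bar u+\omega)=g(\bar u)+\sup_{y\in D}y\cdot\omega\quad\text{for small }\omega.\tag{3.3}$$

**Theorem 2** (classification in the analytic case). *Let $f$ be given by (1.1) with $f_0,F$ real-analytic and $g$ polyhedral, and let the local minimum at $0$ be strict. Suppose that*
$$\nabla b(0)\text{ maps onto }M,\qquad \nabla f_0(0)+\nabla F(0)^*\bar y=0\ \text{ for some }\bar y\in\operatorname{ri}D.\tag{3.4}$$
*Then the following are equivalent:*

(a) *some model of $f$ satisfies the variational sufficient condition;*

(b) *in some orthonormal coordinates, $e(x)\asymp|x_1|^{q_1}+\cdots+|x_n|^{q_n}$ for positive integers $q_i$;*

(c) *some composite model of $f$, with $\mathcal C^1$ data and a polyhedral modeling function, satisfies the variational sufficient condition.*

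*When $g=0$, so that $f$ itself is analytic and (3.4) is automatic, the data in (c) can be taken $\mathcal C^{1+}$.*

In nonlinear programming, (3.4) is linear independence of the active gradients together with strict complementarity.

Two lemmas prepare for the proof. Relative to positive exponents $p_i$, the *weight* of a monomial $x^\nu$ is $\sum_i\nu_i/p_i$. For analytic $h$,
$$|h(x)|\le C\sum\nolimits_i|x_i|^{p_i}\text{ near }0\quad\Longrightarrow\quad\text{every Taylor monomial of }h\text{ has weight}\ge1.\tag{3.5}$$
To see this, let $T_t=\operatorname{diag}(t^{1/p_i})$ and let $s$ be the lowest weight present. As $t\searrow0$, $t^{-s}h(T_tx)$ tends to a nonzero polynomial, while $h(T_tx)=O(t)$. Hence $s\ge1$.

The first lemma adapts Schulz's normal form for convex functions of finite type [13] to functions that are only comparable to convex ones.

**Lemma 2** (normal form). *Let $E$ be analytic near $0$, zero at $0$ and positive elsewhere, with $E\asymp\Phi$ for a convex function $\Phi$. Then in some orthonormal coordinates $E\asymp\sum_i x_i^{p_i}$ for even positive integers $p_i$.*

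**Proof.** Comparability provides a constant $C$ such that, for points $x^j$ near $0$,
$$E(x)\le C\max\nolimits_jE(x^j)\quad\text{whenever }x\text{ is a convex combination of the }x^j.\tag{3.6}$$
For $\xi\ne0$, the function $t\mapsto E(t\xi)$ vanishes at $0$ to a finite even order. By (3.6), the sets $V_p=\{\xi\mid E(t\xi)=O(|t|^p)\}$, $p=1,2,\ldots$, are subspaces. They decrease from $\mathbb R^n$ to $\{0\}$. Hence $\mathbb R^n$ is the orthogonal sum of the spaces $W_p=V_p\cap V_{p+1}^\perp$, and every nonzero vector in $W_p$ has order exactly $p$.

Choose an orthonormal basis $\xi^1,\ldots,\xi^n$ from these spaces, with orders $p_i$, and let $\rho(x)=\sum_i x_i^{p_i}$ in its coordinates. Since $x$ is the average of the points $nx_i\xi^i$, (3.6) gives $E\le C'\rho$ near $0$.

By (3.5), $t^{-1}E(T_tx)$ converges locally uniformly as $t\searrow0$ to a polynomial $Q\ge0$, the part of $E$ of weight $1$. This $Q$ satisfies (3.6) on all of $\mathbb R^n$, so its zero set $N$ is convex. A polynomial that vanishes on a convex set vanishes on its affine hull, and $0\in N$. Therefore $N$ is a subspace.

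Being invariant under $T_2$, the subspace $N$ is spanned by its intersections with the eigenspaces $W_p$. But for nonzero $\xi\in W_p$ we have $Q(\xi)=\lim t^{-1}E(t^{1/p}\xi)>0$. Thus $N=\{0\}$, and $Q$ has a positive minimum on the compact set $\{\rho=1\}$. Uniform convergence on that set yields $E\ge c\rho$ near $0$ for some $c>0$. □

The second lemma supplies a convex function that controls given Hessians, as in the theory of differences of convex functions [5] and in convex extension [2]. The point here is that its growth is prescribed.

**Lemma 3** (convex control with prescribed growth). *For real exponents $\mu_i>1$, there is a convex $\mathcal C^1$ function $\psi\asymp\sum_i|x_i|^{\mu_i}$ with the following property. Let $h_1,\ldots,h_N$ be analytic near $0$, with all their Taylor monomials of degree $\ge2$ having weight $\ge1$ relative to the $\mu_i$. Then the functions $\psi+\sum_k\tau_kh_k$, for all small $\tau$, are convex on a common ball around $0$. If every $\mu_i\ge2$, then $\psi$ is $\mathcal C^{1+}$ near $0$.*

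**Proof.** Let $\chi(x)=\theta(|x|)$, where $\theta(s)=0$ for $s\le1$ and $\theta(s)=(s-1)^3/s^2$ for $s>1$. For $s>1$,
$$\theta'(s)=\frac{(s-1)^2(s+2)}{s^3}\in(0,1),\qquad\theta''(s)=\frac{6(s-1)}{s^4}.$$
Thus $\chi$ is convex and $\mathcal C^2$, with $|\nabla\chi|\le1$. For $|x|>1$ its Hessian is positive-definite with norm at most $6/|x|$.

Let $A=\operatorname{diag}(2^{1/\mu_i})$, with least and greatest diagonal entries $\lambda>1$ and $\Lambda<2$, and define
$$\psi(x)=\sum_{j=-\infty}^{\infty}2^{-j}\chi(A^jx).\tag{3.7}$$
Only finitely many terms with $j<0$ are nonzero on any bounded set, and none on the unit ball. A term with $j\ge0$ vanishes at $0$ and has gradient bounded by $(\Lambda/2)^j$. So $\psi$ is convex and $\mathcal C^1$, and it is positive except at $0$.

For each $x\neq0$, some $A^jx$ lies in the shell $K=\{\xi\mid2\le|\xi|\le4\}$, and such $j$ tend to $\infty$ as $x\to0$. Both $\psi$ and $\sum_i|x_i|^{\mu_i}$ double when $x$ is replaced by $Ax$. They are comparable on $K$, hence everywhere.

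Write the nonaffine part of $h_k$ as $\sum c_\nu x^\nu$, and consider its rescalings
$$h_k^{(j)}(\xi)=2^j\sum c_\nu(A^{-j}\xi)^\nu=\sum c_\nu\,2^{\,j(1-\sum_i\nu_i/\mu_i)}\,\xi^\nu.$$
For some $j_0$, these series converge absolutely on the cube $|\xi_i|\le5$. By the weight assumption, their coefficients do not increase in absolute value as $j$ grows. The Hessians of the $h_k^{(j)}$ are therefore bounded on $K$, uniformly in $j\ge j_0$. Consequently there is $\tau_0>0$ such that $\chi+\sum_k\tau_kh_k^{(j)}$ has positive-definite Hessian on $K$ whenever $|\tau|\le\tau_0$ and $j\ge j_0$.

Take a ball around $0$ so small that each nonzero $x$ in it has $A^jx\in K$ for some $j\ge j_0$. For that $j$, the function $2^{-j}\chi(A^j\,\cdot)+\sum_k\tau_kh_k$ has positive-definite Hessian at $x$. The remaining terms of (3.7) are convex, so $\psi+\sum_k\tau_kh_k$ is convex near $x$. Along any segment in the ball, its derivative is continuous and is locally nondecreasing except possibly at one point. It is therefore convex on the ball.

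Finally, if every $\mu_i\ge2$, then $\Lambda^2\le2$. The Hessian of a term with $j\ge0$ vanishes unless $|A^jx|>1$, and then its norm is at most $6/|A^jx|$. These bounds sum to at most $6/(1-\lambda^{-1})$, so $\nabla\psi$ is Lipschitz on the unit ball. □

**Proof of Theorem 2.** By (3.3) we can write $f=a+\sigma\circ b$ near $0$, where
$$a(x)=f_0(x)+g(\bar u)+\bar y\cdot(F(x)-\bar u),\qquad\sigma(\omega)=\sup_{y\in D}(y-\bar y)\cdot\omega\quad\text{for }\omega\in M.\tag{3.8}$$
Here $a(0)=0$ and $\nabla a(0)=0$. The function $\sigma$ is polyhedral, and $\sigma(\omega)\ge c|\omega|$ for some $c>0$ because $\bar y\in\operatorname{ri}D$. We claim that
$$e\asymp|a|+|b|.\tag{3.9}$$

Surjectivity of $\nabla b(0)$ gives, for each small $x$, a point $x^\circ$ with $b(x^\circ)=0$ and $|x-x^\circ|\le C|b(x)|$. There $a(x^\circ)=f(x^\circ)\ge0$. Since $\nabla a(0)=0$, we also have $|a(x)-a(x^\circ)|\le\frac c2|b(x)|$ for small $x$. The upper estimate in (3.9) now follows from $e(x)\le|x-x^\circ|+a(x^\circ)$.

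The same facts give $a\ge-\frac c2|b|$, and hence
$$f\ge a+c|b|\ge\max\{|a|,\tfrac c2|b|\}.$$
Apply this at $x'$, where $(x',\alpha)$ is a point of $\operatorname{epi}f$ nearest to $(x,0)$. Because $f(x')\le e(x)$ and $|x-x'|\le e(x)$, the Lipschitz continuity of $a$ and $b$ yields the lower estimate in (3.9).

(a)⇒(b). By Theorem 1, $e\asymp\Psi$ with $\Psi$ convex. The analytic function $E=a^2+|b|^2$ is then comparable to the convex function $\Psi^2$. It vanishes only at $0$, since $e(x)=0$ implies $f(x)\le0$ and the minimum is strict. Lemma 2 gives (b) with $q_i=p_i/2$.

(b)⇒(c). By (3.9) and (3.5), all Taylor monomials of $a$ and of the components of $b$ have weight $\ge1$ relative to the $q_i$. Let $q=\max_iq_i$, and set
$$\mu_i=q_i\ \text{ if }q_i\ge2,\qquad\mu_i=1+1/q\ \text{ if }q_i=1.$$
Among these monomials, those of degree $\ge2$ still have weight $\ge1$ relative to the $\mu_i$. Indeed, the weight is unchanged unless some factor $x_i$ has $q_i=1$. In that case this factor contributes $q/(q+1)$, and a second factor contributes at least $1/(q+1)$.

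Take $\psi$ from Lemma 3. Since $\mu_i\ge q_i$, we can multiply $\psi$ by a small positive constant to get $0\le\psi\le e\le f$ near $0$. Lemma 1 then applies to the representation $a+\sigma\circ b$, which satisfies (1.3) because $\nabla b(0)$ is surjective. This proves (c).

The implication (c)⇒(a) is immediate. When $g=0$, we have $e\asymp f$, and the nonnegative analytic function $f$ vanishes to even order on each axis. Then every $q_i\ge2$, so $\psi$ is $\mathcal C^{1+}$. □

**Question 1.** *Is the calmness in (M2) really needed for the obstruction in Theorem 1, or would its case $u=0$ be enough?* **Answer.** *It is needed.*

**Detail.** Reformulate the minimization of $\pi_3$ as minimizing $z$ subject to $F(x,z)=(\pi_3(x)-z)^7\le0$. Near $0$, $\pi_3$ is bounded below by a positive multiple of $|x|^6$. Hence for small $c>0$, the function $\psi(x,z)=c|(x,z)|^6$ is at most $z$ at all nearby feasible points. Its Hessian is at least $6c|(x,z)|^4I$, while that of $F$ is $O(|(x,z)|^5)$.

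Lemma 1, applied in the variables $(x,z)$, therefore furnishes variational sufficiency. The resulting formulation satisfies (M1) and the case $u=0$ of (M2), although $\pi_3$ lacks convex growth. □

## 4 The obstacle to second derivatives

Theorem 2 starts from analytic data and ends with data that are only $\mathcal C^1$ or $\mathcal C^{1+}$. One might suspect that a better construction would give $\mathcal C^2$. It would not.

**Theorem 3** (hidden convexity inaccessible to $\mathcal C^2$ polyhedral modeling). *The quartic $\pi_2(x)=x_1^2-2x_1x_2^2+2x_2^4$ has a composite model with $\mathcal C^{1+}$ data and polyhedral $g$ that satisfies the variational sufficient condition at $0$. No representation $\pi_2=f_0+g\circ F$ near $0$ with $\mathcal C^2$ data and polyhedral $g$ satisfies that condition, whatever the number of components of $F$, and whether or not (1.3) holds.*

**Proof.** As a quadratic form in $(x_1,x_2^2)$, $\pi_2$ is positive-definite. Thus $\pi_2\asymp x_1^2+x_2^4$, and Theorem 2 gives the first assertion.

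Suppose a $\mathcal C^2$ representation with polyhedral $g$ satisfies the condition for $\bar y$. Fix $r>0$ such that the functions $l_r(\cdot,y)$, for $y$ near $\bar y$, are convex on a common neighborhood of $0$. In the notation (3.2), let
$$\ell_y(x)=f_0(x)+g(\bar u)+y\cdot(F(x)-\bar u)\quad\text{for }y\in D.$$
These $\mathcal C^2$ functions depend affinely on $y$, and they satisfy $\ell_y\le\pi_2$ with equality at $0$. Hence
$$\nabla\ell_y(0)=0,\qquad\partial_2^2\ell_y(0)\le0.\tag{4.1}$$
The components of $b$ are linear combinations of differences $\ell_y-\ell_{y'}$, so $\nabla b(0)=0$.

On its domain, $g$ is a maximum of finitely many affine functions. Those active at $\bar u$ have gradients in $D$, and $F(x)\in\operatorname{dom}g$ for small $x$. There is consequently a finite set $D_0\subset D$ with
$$\pi_2=\max\nolimits_{y\in D_0}\ell_y\quad\text{near }0.\tag{4.2}$$

We first show that
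$$\nabla^2\ell_y(x)+r\nabla b(x)^*\nabla b(x)\succeq0\quad\text{for }x\text{ near }0\text{ and }y\in D\text{ near }\bar y.\tag{4.3}$$
Fix such $x$ and $y$. Put $u_0=\bar u-F(x)$ and $y'=y+ru_0$, which is again near $\bar y$. For $x'$ near $x$, insert $u=u_0-(b(x')-b(x))$ in the formula (1.2) for $l_r(x',y')$. Then $F(x')+u$ lies in $\bar u+M^\perp$, where by (3.3) the function $g$ agrees locally with $g(\bar u)+y\cdot(\,\cdot-\bar u)$. Expanding gives
$$l_r(x',y')\le\ell_y(x')-\frac r2|u_0|^2+\frac r2|b(x')-b(x)|^2.$$
Equality holds at $x'=x$, because $y'-ru_0\in\partial g(\bar u)$ makes $u_0$ the minimizer there. A $\mathcal C^2$ function touching a convex function from above has positive-semidefinite Hessian at the point of contact. This proves (4.3).

At $x=0$, (4.3) and (4.1) give $\partial_2^2\ell_y(0)=0$ for $y\in D$ near $\bar y$. By affine dependence this holds for all $y\in D$, and so
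$$\partial_2^2b(0)=0.\tag{4.4}$$

Next we rescale, setting $\ell_y^t(x)=t^{-4}\ell_y(t^2x_1,tx_2)$. The same rescaling leaves $\pi_2$ unchanged. From $\nabla b(0)=0$ and (4.4),
$$\partial_1b(t^2x_1,tx_2)\to0\quad\text{and}\quad t^{-1}\partial_2b(t^2x_1,tx_2)\to0$$
as $t\searrow0$, uniformly on bounded sets. For $y\in D$ near $\bar y$, (4.3) therefore becomes $\nabla^2\ell_y^t\succeq-o(1)I$ on bounded sets.

On any ball, then, $\ell_y^t$ becomes convex when a vanishing multiple of $|x|^2$ is added. The resulting function is nonnegative, since its value and gradient at $0$ are zero, and it is bounded above by $\pi_2+o(1)$. By compactness of locally bounded families of convex functions, every sequence $t\searrow0$ has a subsequence along which $\ell_y^t$ converges locally uniformly on $\mathbb R^2$ to a finite convex function $\ell_y^0$.

Continuity of second derivatives makes $\partial_1^2\ell_y^t(x)=\partial_1^2\ell_y(t^2x_1,tx_2)$ converge locally uniformly to a constant. The limit thus has the form
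$$\ell_y^0(x)=c_yx_1^2+x_1B_y(x_2)+R_y(x_2).\tag{4.5}$$
This is convex in $x_2$ for every real $x_1$. Letting $x_1\to\pm\infty$ in the convexity inequality, we find that both $B_y$ and $-B_y$ are convex. Hence $B_y$ is affine.

Now choose $s\in(0,1)$ so small that this conclusion applies to $y_s=(1-s)\bar y+sy$ for every $y\in D_0$. Take one subsequence that works for $\bar y$ and all these $y_s$. Since
$$\ell_y=s^{-1}\big(\ell_{y_s}-(1-s)\ell_{\bar y}\big),$$
each $\ell_y^t$ with $y\in D_0$ also converges to a continuous function of the form (4.5) with $B_y$ affine.

Passing to the limit in (4.2), we get $\pi_2=\max_{y\in D_0}\ell_y^0$ on $\mathbb R^2$. The finitely many closed sets $\{\pi_2=\ell_y^0\}$ cover the plane, so one of them includes an open rectangle. Comparing the coefficients of $x_1$ there gives $B_y(x_2)=-2x_2^2$ on an interval, which is impossible for an affine function. □

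**Concluding remark.** The positive results above are converse theorems: the models are built with knowledge of the minimizer, and their role is to show that convex growth is exactly the obstruction. Theorem 1 holds for every lsc objective. We have not determined when a composite model exists if the strictness of the minimum or either part of (3.4) is dropped from Theorem 2. Theorem 3 makes no claim about nonpolyhedral modeling functions or auxiliary variables, which might be able to absorb the missing smoothness.
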